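# A Short Proof of the Error Bound for Distributed Semi-supervised Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the error bound of Chang, Lin and Zhou (2017) for distributed semi-supervised kernel ridge regression (DSKRR). The proof rests on one estimate for the training error of ridge regression with noise-free labels, which follows from the variance formula for a sample mean. Applied to the regression function, this estimate controls the bias. Applied to the eigenfunctions of the integral operator, it controls the variance. No concentration inequality, operator convexity or moment beyond the second is needed. One argument covers regression functions inside and outside the reproducing kernel Hilbert space. It yields a sharper inequality than the original, under a weaker assumption on the outputs.

**Keywords:** learning theory, distributed learning, kernel ridge regression, unlabeled data, exchangeability, stability

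## 1. Introduction

When data are held by several processors and cannot be pooled, a natural strategy is to fit a model on each processor and average the fits. For kernel ridge regression (KRR), this strategy attains the optimal learning rate if there are not too many processors (Zhang et al., 2015; Lin et al., 2017). Chang et al. (2017) showed that unlabeled inputs allow more processors to be used.

We recall their algorithm. Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)$. For $j=1,\dots,m$, processor $j$ holds a nonempty labeled sample $D_j$ and a possibly empty sample of unlabeled inputs. It merges them into a training set $D_j^*$, multiplying each observed label by $|D_j^*|/|D_j|$ and giving each unlabeled input the label $0$. Let $D$ and $D^*$ be the disjoint unions of the $D_j$ and of the $D_j^*$. For $\lambda>0$, the DSKRR estimator is

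$$
\overline f_{D^*,\lambda}=\sum_{j=1}^m w_jf_j,\qquad w_j=\frac{|D_j^*|}{|D^*|},\tag{1}
$$

where

$$
f_j=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{|D_j^*|}\sum_{(x,y^*)\in D_j^*}(f(x)-y^*)^2+\lambda\|f\|_K^2\Big\}.\tag{2}
$$

Our aim is a simpler proof of the main error bound for (1), Theorem 1 of Chang et al. (2017). The same proof gives their Theorem 3, which treats regression functions outside $\mathcal H_K$.

The original analysis compares the empirical and population integral operators in operator norm, with high probability. We avoid this comparison and test their difference on one fixed function at a time, which requires only a variance. The result is a bound on the training error of noise-free KRR for an arbitrary target. Both parts of the error of (1) reduce to such training errors: the bias by replacing one input, and the variance by Parseval's identity.

## 2. Theoretical Assessments

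Labeled examples are drawn from a Borel probability measure $\rho$ on $\mathcal X\times\mathbb R$, and unlabeled inputs from its marginal $\rho_X$. All draws are independent. The regression function is $f_\rho(x)=E[y\mid x]$, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. We assume

$$
E[y^2\mid x]\le M^2\quad\text{almost surely},\tag{3}
$$

which holds in particular when $|y|\le M$. The integral operator and the effective dimension are

$$
L_Kg=\int_{\mathcal X}g(x)K_x\,d\rho_X,\qquad \mathcal N(\lambda)=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big).
$$

The regularity condition is

$$
f_\rho=L_K^rh_\rho\quad\text{for some }h_\rho\in L^2_{\rho_X}.\tag{4}
$$

For $r\ge1/2$, the right-hand side of (4) is regarded, as usual, as an element of $\mathcal H_K$. Its expansion is written out in Section 5. The quantity to be bounded is

$$
\mathcal E=\begin{cases}
\max\big\{E\|\overline f_{D^*,\lambda}-f_\rho\|_\rho^2,\ \lambda E\|\overline f_{D^*,\lambda}-f_\rho\|_K^2\big\},&1/2\le r\le1,\\[3pt]
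E\|\overline f_{D^*,\lambda}-f_\rho\|_\rho^2,&0<r<1/2.
\end{cases}
$$

The following results are proved in Section 5.

**Theorem 1** *Assume (3), and (4) with $0<r\le1$. Let $\lambda>0$ and $a_j=\kappa^2/(\lambda|D_j^*|)$. Then*

$$
\mathcal E\le 2\sum_{j=1}^m w_j(1+a_j)\left[(1+2a_j)^2\|h_\rho\|_\rho^2\,\lambda^{2r}+w_j\frac{M^2\mathcal N(\lambda)}{|D_j|}\right].\tag{5}
$$

Enlarging the right-hand side gives the original bound. For a data set $S$, put

$$
\mathcal A_{S,\lambda}=\frac1{|S|\sqrt\lambda}+\sqrt{\frac{\mathcal N(\lambda)}{|S|}}.
$$

**Corollary 2** *Under the assumptions of Theorem 1,*

$$
\mathcal E\le C\left[\lambda^{2r}+\sum_{j=1}^m\frac{|D_j^*|}{|D^*|}\left(\frac{\mathcal A^2_{D_j^*,\lambda}}{\lambda}+1\right)^2\left(\lambda^{2r-1}\mathcal A^2_{D_j^*,\lambda}+\frac{|D_j^*|}{|D^*|}\mathcal A^2_{D_j,\lambda}\right)\right],\tag{6}
$$

*where $C=(8+64\kappa^6)\|h_\rho\|_\rho^2+2(1+\kappa^2)M^2$.*

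For $|y|\le M$ and $1/2\le r\le1$, this is Theorem 1 of Chang et al. (2017), with both norms, arbitrary sample sizes and every $\lambda>0$. For $0<r<1/2$, it is their Theorem 3 without the restriction $\lambda\le1$.

Theorem 1 also gives learning rates directly.

**Corollary 3** *Under the assumptions of Theorem 1, suppose that $\mathcal N(t)\le C_0t^{-s}$ for all $t>0$, where $0<s\le1$. Let $\lambda=|D|^{-1/(2r+s)}$, $|D_1|=\dots=|D_m|$ and $|D_1^*|=\dots=|D_m^*|$. If*

$$
m\le|D^*|\,|D|^{-\frac1{2r+s}},\tag{7}
$$

*then*

$$
\mathcal E\le2(1+2\kappa^2)^3\big(\|h_\rho\|_\rho^2+C_0M^2\big)\,|D|^{-\frac{2r}{2r+s}}.
$$

Condition (7) says that each processor holds at least $1/\lambda$ inputs, labeled or not. Corollaries 2 and 4 of Chang et al. (2017) obtain this rate under the stronger conditions

$$
r+s\ge\tfrac12,\qquad m\le\min\Big\{|D|^{\frac{2r+2s-1}{2r+s}},\ |D^*|\,|D|^{-\frac{1+s}{2r+s}}\Big\}.
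$$

By Corollary 3, one label per processor suffices when there are enough unlabeled inputs.

## 3. Related Work and Discussion

The proof in Chang et al. (2017) imports four high-probability estimates, collected in their Lemma 9. These rest on a Bernstein inequality in Hilbert space and a second order decomposition of operator inverses. The estimates are multiplied on an intersection of events, and the resulting tails are integrated. The case $r<1/2$ needs further estimates in the supremum norm. None of these steps occurs below, and no result of that paper is used.

Later work enlarged the admissible number of processors within the integral operator approach. Without unlabeled data, Lin and Cevher (2020) allow $m\le|D|^\beta$ for $\beta<(2r+s-1)/(2r+s)$. For $1/2\le r\le1$, Lin et al. (2020) reach this exponent up to a logarithmic factor, using a concentration inequality for self-adjoint operators. Li et al. (2019) obtain related results for random features, with and without unlabeled data. The exponent in (7) for $D^*=D$ is therefore not new.

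Two papers are closest to ours in method. Mourtada and Rosasco (2022) give the simplest analysis of ridge regression with the effective dimension that we know. They treat one processor, a well-specified model and the prediction norm. Bias and variance are bounded separately, each by exchangeability, the Sherman–Morrison identity and operator convexity. Their bias bound involves $\inf_f\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}$. As they point out, this misses the order $\lambda^{2r}$ for $r>1/2$, which (6) requires.

Sun and Wu (2021) analyze supervised distributed KRR by leave-one-out arguments, and they also reduce the bias to a noise-free problem. Their bounds do not involve $\mathcal N(\lambda)$, so they do not give (6) either. In our proof, Lemma 5 supplies both the full range $0<r\le1$ and the effective dimension, without the Sherman–Morrison identity or operator convexity.

Several ingredients come from earlier work. The identity that opens the proof of Lemma 5 is from Smale and Zhou (2007), who use it to bound the $\mathcal H_K$ norm. Lemma 6 is a stability argument of the kind developed by Bousquet and Elisseeff (2002) and Zhang (2003). The link between the variance of a linear functional of KRR and an auxiliary noise-free fit appears in Tuo and Zou (2024).

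Our contribution is to extract a training error bound from the Smale–Zhou identity and to use that one bound for both bias and variance. A symmetry argument then handles the unlabeled data. Like the theorem it proves, the method is specific to KRR and to bounds in expectation.

## 4. Error Decomposition

Consider one processor, and suppress its index where possible. Put $n=|D_j|$, $N=|D_j^*|$ and $a=\kappa^2/(N\lambda)$. List its inputs as $x_1,\dots,x_N$, the first $n$ having labels $y_1,\dots,y_n$. For a function $g$ on $\mathcal X$, let

$$
\widehat Lg=\frac1N\sum_{i=1}^Ng(x_i)K_{x_i}.
$$

This operator is self-adjoint and positive on $\mathcal H_K$. Hence $R=(\widehat L+\lambda I)^{-1}$ is self-adjoint on $\mathcal H_K$, with $\|R\|\le1/\lambda$. Permuting the inputs does not change $R$.

For $g\in L^2_{\rho_X}$, define the noise-free KRR fit and its population version by

$$
\widehat g=R\widehat Lg,\qquad g_\lambda=(L_K+\lambda I)^{-1}L_Kg.
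$$

Both lie in $\mathcal H_K$. When $g=f_\rho$, we call them $\widehat f_j$ and $f_\lambda$. The normal equation for (2) and the definition of $\widehat f_j$ give

$$
f_j=\frac1n\sum_{i=1}^ny_i\,RK_{x_i},\qquad \widehat f_j=\frac1N\sum_{i=1}^Nf_\rho(x_i)\,RK_{x_i}.\tag{8}
$$

Write $U_j=RK_{x_1}$, with $R$ and $x_1$ taken from processor $j$.

**Proposition 4** *Assume (3). Let $\|\cdot\|$ be $\|\cdot\|_\rho$ or, if $f_\rho\in\mathcal H_K$, either of $\|\cdot\|_\rho$ and $\|\cdot\|_K$. Then*

$$
E\|\overline f_{D^*,\lambda}-f_\rho\|^2\le\sum_{j=1}^mw_j\,E\|\widehat f_j-f_\rho\|^2+M^2\sum_{j=1}^m\frac{w_j^2}{|D_j|}\,E\|U_j\|^2.\tag{9}
$$

We call the two sums the bias and the variance. When $n<N$, the function $\widehat f_j$ is in general not the conditional mean of $f_j$ given the inputs. The two do have the same unconditional mean, and this suffices.

**Proof** Fix $j$. The vectors $v_i=f_\rho(x_i)RK_{x_i}$, $1\le i\le N$, are exchangeable. Given the inputs, the labels are independent with means $f_\rho(x_i)$. So (8) gives $Ef_j=Ev_1=E\widehat f_j$.

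Let $b=E\langle v_1,v_2\rangle$, with $b=0$ if $N=1$. By the Cauchy–Schwarz inequality, $b\le E\|v_1\|^2$. Therefore

$$
E\|\widehat f_j\|^2=\frac1NE\|v_1\|^2+\Big(1-\frac1N\Big)b\ge b,
$$

and consequently

$$
E\|f_j\|^2=\frac1nE\big[y_1^2\|U_j\|^2\big]+\Big(1-\frac1n\Big)b\le\frac{M^2}nE\|U_j\|^2+E\|\widehat f_j\|^2.\tag{10}
$$

Different processors are independent, and $Ef_j=E\widehat f_j$. Thus, on expanding the squares below, everything cancels except the diagonal terms:

$$
E\Big\|\sum_jw_jf_j-f_\rho\Big\|^2-E\Big\|\sum_jw_j\widehat f_j-f_\rho\Big\|^2=\sum_jw_j^2\big(E\|f_j\|^2-E\|\widehat f_j\|^2\big).
$$

Now (9) follows from (10), the convexity of $\|\cdot\|^2$ and $\sum_jw_j=1$. ■

## 5. Proofs

We keep the notation for one processor. The first lemma is the training error estimate.

**Lemma 5** *For every $g\in L^2_{\rho_X}$,*

$$
E\big[(g-\widehat g)(x_1)^2\big]\le2(1+a)\|g-g_\lambda\|_\rho^2
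\qquad\text{and}\qquad
\lambda E\|\widehat g-g_\lambda\|_K^2\le a\|g-g_\lambda\|_\rho^2.
$$

**Proof** Put $u=g-g_\lambda$ and $e=\widehat g-g_\lambda$. Since $\lambda g_\lambda=L_Ku$,

$$
(\widehat L+\lambda I)e=\widehat Lu-L_Ku=:\xi.
$$

Here $\xi$ is the centered average of the $N$ independent vectors $u(x_i)K_{x_i}$, so $E\|\xi\|_K^2\le\kappa^2\|u\|_\rho^2/N$. Taking the inner product with $e=R\xi$ gives

$$
\frac1N\sum_{i=1}^Ne(x_i)^2+\lambda\|e\|_K^2=\langle\xi,R\xi\rangle_K\le\frac{\|\xi\|_K^2}\lambda.
$$

By symmetry, $E[e(x_1)^2]+\lambda E\|e\|_K^2\le a\|u\|_\rho^2$. Both claims follow, because $g-\widehat g=u-e$ and $E[u(x_1)^2]=\|u\|_\rho^2$. ■

The second lemma passes from training error to test error.

**Lemma 6** *For every $g\in L^2_{\rho_X}$,*

$$
E\|g-\widehat g\|_\rho^2\le(1+2a)^2\,E\big[(g-\widehat g)(x_1)^2\big].
$$

**Proof** Replace $x_1$ by a fresh independent input $x'$, and let $\widehat g'$ be the resulting fit. The residuals $\varepsilon=(g-\widehat g)(x_1)$ and $\varepsilon'=(g-\widehat g')(x')$ have the same law. The definition of $\widehat g$ reads $N\lambda\widehat g=\sum_i(g-\widehat g)(x_i)K_{x_i}$. Subtracting the same equation for $\widehat g'$, we find that $d=\widehat g-\widehat g'$ satisfies

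$$
N\lambda d+\sum_{i=2}^Nd(x_i)K_{x_i}=\varepsilon K_{x_1}-\varepsilon'K_{x'}.
$$

The inner product with $d$ yields $N\lambda\|d\|_K\le\kappa(|\varepsilon|+|\varepsilon'|)$. Since $|d(x')|\le\kappa\|d\|_K$,

$$
|(g-\widehat g)(x')|=|\varepsilon'-d(x')|\le(1+a)|\varepsilon'|+a|\varepsilon|.
$$

The left-hand side has second moment $E\|g-\widehat g\|_\rho^2$, as $x'$ is independent of $\widehat g$. Minkowski's inequality finishes the proof. ■

**Proof of Theorem 1** The operator $L_K$ is compact and positive on $\mathcal H_K$. Choose an orthonormal basis $(\phi_k)$ of $\mathcal H_K$ with $L_K\phi_k=\sigma_k\phi_k$ and $\sigma_k\ge0$. The reproducing property gives $\langle L_Kg,f\rangle_K=\langle g,f\rangle_\rho$ for $g\in L^2_{\rho_X}$ and $f\in\mathcal H_K$. In particular, $\langle\phi_k,\phi_l\rangle_\rho=\sigma_k\delta_{kl}$.

*Variance.* Since $\phi_k-\widehat\phi_k=\lambda R\phi_k$, each coordinate of $U_j$ is a scaled training residual:

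$$
\langle U_j,\phi_k\rangle_K=\langle K_{x_1},R\phi_k\rangle_K=\lambda^{-1}(\phi_k-\widehat\phi_k)(x_1).
$$

Also, $\|\phi_k-(\phi_k)_\lambda\|_\rho^2=\lambda^2\sigma_k/(\sigma_k+\lambda)^2$. Parseval's identity and Lemma 5 with $g=\phi_k$ give

$$
\begin{aligned}
E\|U_j\|_\rho^2+\lambda E\|U_j\|_K^2&=\sum_k(\sigma_k+\lambda)\,E\langle U_j,\phi_k\rangle_K^2\\
&\le2(1+a_j)\sum_k\frac{\sigma_k}{\sigma_k+\lambda}=2(1+a_j)\,\mathcal N(\lambda).
\end{aligned}\tag{11}
$$

*Bias.* We first verify the standard bound on the approximation error. The functions $\psi_k=\phi_k/\sqrt{\sigma_k}$ with $\sigma_k>0$ are orthonormal in $L^2_{\rho_X}$, and $L_Kg=\sum_{\sigma_k>0}\sigma_k\langle g,\psi_k\rangle_\rho\psi_k$. With $h_k=\langle h_\rho,\psi_k\rangle_\rho$, condition (4) gives

$$
f_\rho=\sum_{\sigma_k>0}\sigma_k^rh_k\psi_k,\qquad f_\rho-f_\lambda=\sum_{\sigma_k>0}\frac{\lambda\sigma_k^r}{\sigma_k+\lambda}h_k\psi_k.
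$$

For $r\ge1/2$, both series also converge in $\mathcal H_K$. For $0\le\theta\le1$ and $\sigma>0$, we have $\lambda\sigma^\theta/(\sigma+\lambda)\le\lambda^\theta$. Taking $\theta=r$ and $\theta=r-1/2$ yields

$$
\|f_\rho-f_\lambda\|_\rho^2\le\lambda^{2r}\|h_\rho\|_\rho^2
\qquad\text{and, if }r\ge\tfrac12,\qquad
\lambda\|f_\rho-f_\lambda\|_K^2\le\lambda^{2r}\|h_\rho\|_\rho^2.
$$

Lemmas 5 and 6 with $g=f_\rho$ now give

$$
E\|\widehat f_j-f_\rho\|_\rho^2\le2(1+a_j)(1+2a_j)^2\lambda^{2r}\|h_\rho\|_\rho^2.\tag{12}
$$

For $r\ge1/2$, the second bound of Lemma 5 gives

$$
\lambda E\|\widehat f_j-f_\rho\|_K^2\le2\lambda E\|\widehat f_j-f_\lambda\|_K^2+2\lambda\|f_\lambda-f_\rho\|_K^2\le2(1+a_j)\lambda^{2r}\|h_\rho\|_\rho^2.\tag{13}
$$

Substituting (11)–(13) into (9) proves (5). ■

**Proof of Corollary 2** Put $t_j=\mathcal A_{D_j^*,\lambda}/\sqrt\lambda$ and $q_j=(t_j^2+1)^2$. Then $a_j\le\kappa^2t_j$ and $\max\{1,t_j\}\le q_j$. Hence $2(1+a_j)\le2(1+\kappa^2)q_j$, and

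$$
2(1+a_j)(1+2a_j)^2\le2(1+2a_j)^3\le8+64a_j^3\le8+64\kappa^6q_jt_j^2.
$$

Insert these two bounds into (5). Then (6) follows from

$$
\sum_jw_j=1,\qquad \lambda^{2r}t_j^2=\lambda^{2r-1}\mathcal A^2_{D_j^*,\lambda},\qquad \frac{\mathcal N(\lambda)}{|D_j|}\le\mathcal A^2_{D_j,\lambda}.\qquad ■
$$

**Proof of Corollary 3** Condition (7) gives $a_j\le\kappa^2$. Equal sample sizes give $\sum_jw_j^2/|D_j|=1/|D|$. The claim follows from (5), since $\lambda^{2r}=\lambda^{-s}/|D|=|D|^{-2r/(2r+s)}$. ■
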